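# Exact regularization of rational semidefinite programs in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semidefinite program (SDP) with rational data and a finite optimal value, for which strong duality may fail. Its optimal value can jump under small perturbations, or move at a Hölder rate with an exponentially small exponent. Regularizing by a perturbation changes the value, while *facial reduction* solves a sequence of auxiliary SDPs and may produce irrational data. We show that one can write down, in polynomial time and without solving any optimization problem, a rational SDP that has *exactly* the same optimal value and is *fully regular*. That is, its primal and dual optimal solutions are unique and strictly complementary. Hence both Slater conditions hold, and the optimal value is locally analytic in all the data. We next show that any nonempty projection of the feasible region of a rational linear matrix inequality can be given, in polynomial time, a rational description for which strong duality holds for every objective bounded above. The description can be made strictly feasible if the projection has interior. We do not claim that the new programs are well conditioned. Our main tool is a weighted flag that refines the minimal face and is rigid to first order.

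**Contents:** 1 Introduction; 2 Regularity and Pinned Vectors; 3 A rigid flag; 4 Main results; 5 Conclusion; Appendices A and B.

## 1 Introduction

We study whether the failure of strong duality in a semidefinite program (SDP) can be removed exactly and efficiently. Cheung and Wolkowicz [7] quantified the damage that this failure causes. In their examples a perturbation of size $\epsilon$ makes the optimal value jump, or move by order $\epsilon^{1/2^{n-1}}$. For a strictly feasible dual they use Sturm's error bound [22] to bound the increase by $O(\epsilon^{1/2^d})$, where $d$ is the degree of singularity. We show that, for rational data, these phenomena disappear under a polynomial-time reformulation. There are two versions.

- *One objective.* Every rational SDP with a finite optimal value can be replaced by a rational SDP with the same optimal value and with unique, strictly complementary primal and dual solutions.

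- *All objectives.* Every feasible rational linear matrix inequality (LMI) can be replaced by a rational LMI in more variables that projects onto the same set. Strong duality then holds for every real objective in the original variables that is bounded above.

There is a large literature on regularization. Facial reduction [5, 6] restricts the problem to its minimal face. Each step solves an auxiliary SDP, and the face need not be defined over $\mathbb Q$, see e.g. [20]. Lourenço, Muramatsu and Tsuchiya [15] solve an arbitrary SDP by an adaptive sequence of calls to an oracle for SDPs that satisfy both Slater conditions. Their calls use the exact real answers of earlier calls. The self-dual embedding [9] is strictly feasible, but without strong duality it too must be applied repeatedly [17]. Perturbing the primal and the dual restores the Slater conditions, but changes the value, and even the limit may lie inside the duality gap [24].

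The closest results are the exact duals of Ramana [18] and of Klep and Schweighofer [12]; see also [19]. They have polynomial size and attain the correct value. However, they need not be strictly feasible, and their solutions need not be unique or strictly complementary. For decision problems, Meiburg [16, Section 5.1] shows that rational SDP feasibility and strict feasibility are polynomially equivalent. That reduction preserves a yes/no answer, whereas we must preserve an algebraic number whose degree may be exponential. We know of no earlier polynomial-time reduction that preserves the optimal value and gives both Slater conditions.

### 1.1 Preliminaries

We work with the pair

$$v_{\rm P}:=\sup_y\{b^Ty: C-\mathcal A^*y\succeq0\},\tag{P}$$

$$v_{\rm D}:=\inf_X\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\}.\tag{D}$$

Here $\mathbb S^n$ is the space of real symmetric matrices with the trace inner product, $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear, and $Z=C-\mathcal A^*y$ is the *slack*. *Strong duality* means that $v_{\rm P}=v_{\rm D}$ and $v_{\rm D}$ is attained. The *Slater condition*, or strict feasibility, asks for a feasible $Z\succ0$, respectively $X\succ0$. As in [7], we put

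$$\mathrm{val}_{\rm P}(S):=\sup_y\{b^Ty:C-\mathcal A^*y\succeq S\}.$$

We also write an LMI as $G(x)=G_0+G_1(x)\succeq0$ with $G_1$ linear. Several LMIs, linear inequalities and linear equations are combined into one block diagonal LMI. *Polynomial time* refers to the Turing model, with rational data written densely in binary.

**Definition 1.1** *The SDP (P) is* fully regular *if $v_{\rm P}=v_{\rm D}$, the problems (P) and (D) have exactly one optimal solution each, $y^*$ and $X^*$, and $X^*+Z^*\succ0$, where $Z^*=C-\mathcal A^*y^*$.*

From a rational (P) with $v_{\rm P}$ finite we construct a fully regular rational program $(\widehat{\rm P})$. If $\widehat X$ is its dual solution, then

$$\mathrm{val}_{\widehat{\rm P}}(S)=v_{\rm P}-\langle\widehat X,S\rangle+O(\|S\|^2)\quad\text{for all small }S.\tag{1.1}$$

This holds whether or not (P) has a duality gap, and whether or not $v_{\rm P}$ is attained.

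### 1.2 Main Contributions

Theorem 4.4 gives the construction of $(\widehat{\rm P})$. The unique solution of $(\widehat{\rm P})$ also tells whether (P) is feasible, bounded and solvable. It gives the minimal face of (P), and an optimal solution when there is one. Thus, for rational data, this information costs one call to the oracle of [15], on a rational instance that is moreover fully regular. Theorem 4.6 gives the version for all objectives.

These are results on exact representation, and they do not give a polynomial-time algorithm for SDP. The solutions of $(\widehat{\rm P})$, and so the constants in (1.1), may be doubly exponential; see Remark 4.5. We make no attempt to optimize the degree of the polynomial bounds.

The proof has three steps. We express the optimal value as a coordinate of a *nonsingular* zero of a small quadratic system. We enclose a very good approximation of this zero by a strictly feasible LMI. We then pass from the approximation to the zero itself by a semidefinite relaxation that is exact.

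Several ingredients have precedents. Our determinant-maximizing path is a variant of the one in [21], and the rigidity of its flag is in the spirit of Kempf's optimal flags [11]. Polynomial systems that isolate solutions of degenerate SDPs appear in [13]. General deflation [14] makes an isolated zero nonsingular, but doubles the size at each step. Exactness of semidefinite relaxations near a regular point of a quadratic variety is the principle of [8]. Arithmetic inside an SDP is used in [23].

### 1.3 Outline

Section 2 collects facts on fully regular programs, exact duals and small constants, and gives an example. Section 3 constructs the flag and the nonsingular system. Section 4 contains the main results. Two routine proofs are placed in the appendices.

## 2 Regularity and Pinned Vectors

### 2.1 Fully regular programs

The following is essentially known [1, 2]. A proof is included in Appendix A.

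**Proposition 2.1** *If (P) is fully regular, then (P) and (D) satisfy the Slater condition. For all data near $(\mathcal A,b,C)$ there are primal and dual optimal solutions, with equal values, that depend analytically on the data.*

Suppose that the data are block diagonal. We call (P) *blockwise regular* if Definition 1.1 holds when $X$ is restricted to be block diagonal. A *pivot set* is then an index set $\mathcal I$ such that $Z^*[\mathcal I,\mathcal I]\succ0$ and $|\mathcal I|=\operatorname{rank}Z^*$. The next lemma is proved in Appendix B.

**Lemma 2.2** *Suppose that we are given two rational blockwise regular programs, with pivot sets. Let their optimal values be $v_1$ and $v_2$, where the objectives may have constant terms. Then we can compute in polynomial time a rational fully regular program with optimal value $v_1-v_2$. Its optimal solution contains the optimal solution of the first program as a subvector.*

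### 2.2 Exact duals and small constants

We use Ramana's dual in the following form.

**Theorem 2.3 ([18])** *From a rational (P) one can compute in polynomial time a rational LMI $R(t,z)\succeq0$ with the following property. If (P) is feasible, then $R(t,z)\succeq0$ is solvable in $z$ if, and only if, $t\ge v_{\rm P}$.*

We also need to know how small "sufficiently small" is.

**Lemma 2.4** *For every $\omega$ there is a polynomial $\pi$ with the following property. Let $\Psi(t)$ be a prenex formula over the reals with at most $\omega$ quantifier blocks and at most $s$ variables. Suppose that its polynomials have degree at most $s$ and integer coefficients of bit size at most $2^s$. If $\Psi(t)$ holds for all sufficiently small $t>0$, then it holds for $t=2^{-2^{\pi(s)}}$.*

**Proof.** By quantifier elimination [3, Theorem 14.16], $\Psi$ is equivalent to a Boolean combination of sign conditions on univariate integer polynomials of bit size $2^{s^{O(\omega)}}$. By Cauchy's bound, for a suitable $\pi$ the nonzero ones have no root in $(0,2^{-2^{\pi(s)}}]$. $\square$

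When we *fix a constant by Lemma 2.4*, we use only a bound on $s$; the formula is never constructed. Constants fixed earlier may occur as coefficients. If this is done a bounded number of times, all the exponents $\pi(s)$ remain polynomial.

The constants enter our programs through repeated squaring. For $c>0$ and $q\in\{2,\frac12\}$, consider

$$s_0=qc,\qquad\begin{bmatrix}c&s_{i-1}\\ s_{i-1}&s_i\end{bmatrix}\succeq0,\quad i=1,\dots,k.\tag{2.1}$$

The least possible value of $s_k$ is $q^{2^k}c$. Every larger value is possible with all blocks positive definite.

### 2.3 Pinned vectors

**Definition 2.5** *A rational LMI $G(x,z)\succeq0$* pins *the vector $x^*$ if the projection of its feasible region on $x$ is $\{x^*\}$. We say that $x^*$* can be pinned *if such an LMI can be computed in polynomial time from the objects at hand.*

A pinning LMI may be arbitrarily degenerate. This freedom makes pinned vectors easy to compute with.

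**Lemma 2.6** *Suppose that we are given an LMI that pins $\alpha$, and an SDP whose data are given rational affine functions of $\alpha$.*

1. *We can compute in polynomial time a rational LMI whose feasible region projects onto that of the SDP.*
2. *If the optimal value is finite, it can be pinned. If it is also attained, then any given subvector that is constant on the optimal set can be pinned.*

**Proof.** Let $G(x,z)\succeq0$ pin $\alpha$. For $\sigma\ge0$, the system $\sigma G_0+G_1(t,z)\succeq0$ is solvable in $z$ if, and only if, $t=\sigma\alpha$. This is clear for $\sigma>0$. For $\sigma=0$, any solution can be added to a feasible point of $G$, and so has $t=0$.

Write each variable of the SDP as $y_j=\sigma_j^+-\sigma_j^-$ with $\sigma_j^\pm\ge0$. Take one copy of the system for each $\sigma_j^\pm$, and one for $\sigma=1$. All the products $y_j\alpha$ are now linear expressions in the new variables. This proves item 1.

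For item 2, we make the objective a variable and apply item 1, so that the SDP is rational. Let its value be $v$. Theorem 2.3 gives an LMI $R(t,z)\succeq0$ that describes $t\ge v$. A second application, to $\sup\{-t:R(t,z)\succeq0\}=-v$, gives an LMI that describes $t\le v$. The two together pin $v$. To describe the optimal set, we add the original constraints and the equation $b^Ty=t$. $\square$

**Remark 2.7** By Lemma 2.6, the following can be pinned.

- The number $2^{-2^k}$, with $k$ in unary, by (2.1).
- Sums of pinned numbers, products of two pinned numbers, and inverses of nonsingular pinned matrices. Each is the unique solution of a linear system.
- The eigenvalues of a pinned $M\in\mathbb S^n$. Indeed, the sum of the $j$ largest is $\max\{\langle M,Y\rangle:0\preceq Y\preceq I,\ \operatorname{tr}Y=j\}$.
- The maximizer of $\det X$ over a compact subset of $\mathbb S^n_+$ that contains a positive definite matrix and is given by an LMI with pinned data. Indeed, $\{(X,t):X\succeq0,\ t\le(\det X)^{1/n}\}$ is the projection of an explicit rational LMI of size polynomial in $n$ [4, Section 4.2].

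Polynomially many such operations may be done side by side. We only ever nest them to a bounded depth, so the total size stays polynomial.

### 2.4 An example

**Example 2.8 (Irrational face and Hölder sensitivity.)** Consider

$$\sup\left\{y_1+y_2:\ \begin{bmatrix}2+\epsilon&y_1&y_2\\ y_1&1&0\\ y_2&0&1\end{bmatrix}\succeq0,\ \begin{bmatrix}2y_1&2\\2&y_1\end{bmatrix}\succeq0\right\}.$$

The constraints say that $y_1^2+y_2^2\le2+\epsilon$ and $y_1\ge\sqrt2$. At $\epsilon=0$ they pin $(\sqrt2,0)$. The kernel of the first block is then spanned by $(1,-\sqrt2,0)$, so facial reduction leaves $\mathbb Q$.

For $\epsilon>0$ the value is at least $\sqrt2+\sqrt\epsilon$. Hence this relaxation does not preserve the value, and neither does any penalty that is linear in $\epsilon$. On the other hand, $(\sqrt2,0)$ is a nonsingular zero of the rational map $(y_1^2-2,\,y_2)$. The next section finds such a map in general.

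## 3 A rigid flag

Let $\mathcal L\subseteq\mathbb S^n$ be a linear subspace. For $0<\mu<1$, put

$$\mathcal K_\mu:=\{X\in\mathcal L:-\mu I\preceq X\preceq I\}.$$

Let $M(\mu)\succ0$ be the unique maximizer of the determinant on $\mathcal K_\mu+\mu I$. It is a semialgebraic function of $\mu$. The optimality condition reads $\langle M(\mu)^{-1},X+\mu I\rangle\le n$ for $X\in\mathcal K_\mu$, and therefore

$$X+\mu I\preceq nM(\mu)\quad\text{for all }X\in\mathcal K_\mu.\tag{3.1}$$

### 3.1 Two technical lemmas

We first show that $M(\mu)$ is asymptotically diagonal in a basis that does not depend on $\mu$.

**Lemma 3.1** *There are rational* weights *$0\le w_1\le\dots\le w_n\le1$ and an orthonormal basis in which, with $D(\mu):=\operatorname{Diag}(\mu^{w_i/2})$,*

$$\lim_{\mu\to0}D(\mu)^{-1}M(\mu)D(\mu)^{-1}=H\succ0.\tag{3.2}$$

*Let $\Pi_0$ be the orthogonal projector onto the basis vectors of weight $0$. Then*

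$$\operatorname{span}(\mathcal L\cap\mathbb S^n_+)=\{X\in\mathcal L:X=\Pi_0X\Pi_0\}.\tag{3.3}$$

**Proof.** For $x\ne0$, the semialgebraic function $x^TM(\mu)x$ is asymptotic to a positive multiple of $\mu^{w(x)}$, with $w(x)$ rational. Since $\frac\mu nI\preceq M(\mu)\preceq2I$, we have $0\le w(x)\le1$. The sets $\{x:x^TM(\mu)x=O(\mu^\gamma)\}$ form a chain of subspaces. Choose an orthonormal basis such that each of these subspaces is spanned by basis vectors, and let $w_i$ be the values of $w$ on the basis. The matrix in (3.2) is positive semidefinite and semialgebraic, with bounded diagonal. So it has a limit $H\succeq0$.

Since $\frac12\mathcal K_\mu\subseteq\mathcal K_{\mu/2}$, (3.1) gives $M(\mu)\preceq2nM(\mu/2)$. Let $Hx=0$, and put $x'=D(1/2)^{-1}x$. Then

$$x'^TD(\mu)^{-1}M(\mu)D(\mu)^{-1}x'\le2n\,x^TD(\mu/2)^{-1}M(\mu/2)D(\mu/2)^{-1}x\to0.$$

Thus $\ker H$ is invariant under $D(1/2)^{-1}$. If it were nonzero, it would contain a vector $x\neq0$ supported on basis vectors of a single weight $\gamma$. But such a vector has $w(x)=\gamma$ by the choice of the basis, and so $x^THx>0$. Hence $H\succ0$.

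The matrix $X_0:=\lim M(\mu)=\Pi_0H\Pi_0$ lies in $\mathcal L$ and has the same range as $\Pi_0$. By (3.1), each element of $\mathcal L\cap\mathbb S^n_+$ is bounded above by a multiple of $X_0$. This gives one inclusion in (3.3). For the other, note that $X_0+tX\succeq0$ for small $t$ whenever $X=\Pi_0X\Pi_0$. $\square$

In this basis, give the entry $(i,j)$ of a matrix the weight $w_i+w_j$. Let $\mathcal W_\gamma\subseteq\mathbb R^{n\times n}$ be the space of matrices supported on entries of weight at most $\gamma$. The next lemma says that the flag cannot be rotated, even to first order, without disturbing the intersections $\mathcal L\cap\mathcal W_\gamma$.

**Lemma 3.2** *Let $\Omega$ be skew-symmetric. Suppose that, for every $\gamma$ of the form $w_k+w_l$,*

$$\Omega X+X\Omega^T\in\mathcal L+\mathcal W_\gamma\quad\text{for all }X\in\mathcal L\cap\mathcal W_\gamma.\tag{3.4}$$

*Then $\Omega_{ij}=0$ whenever $w_i\ne w_j$.*

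**Proof.** Let $X_\gamma$ denote the part of $X$ of weight exactly $\gamma$, and put

$$\mathcal L_0:=\bigoplus_\gamma\{X_\gamma:X\in\mathcal L\cap\mathcal W_\gamma\}.$$

Then $\dim\mathcal L_0=\dim\mathcal L$. Writing $D=D(\mu)$, we have $\mu^{\gamma/2}D^{-1}XD^{-1}\to X_\gamma$ for $X\in\mathcal W_\gamma$. Hence the subspaces $D^{-1}\mathcal LD^{-1}$ converge to $\mathcal L_0$. Since $M(\mu)-\mu I\in\mathcal L$, we get $H-\Pi_1\in\mathcal L_0$, where $\Pi_1$ projects onto the basis vectors of weight $1$.

Suppose that the conclusion fails. As $\Omega$ is skew-symmetric, $\kappa:=\max\{w_i-w_j:\Omega_{ij}\ne0\}$ is positive. Let $K\ne0$ be the part of $\Omega$ on the entries with $w_i-w_j=\kappa$. Then $K$ is nilpotent, $K\Pi_1=0$ and $\Pi_0K=0$.

Let $X\in\mathcal L\cap\mathcal W_\gamma$. By (3.4), some $X'\in\mathcal L$ agrees with $\Omega X+X\Omega^T$ in all weights above $\gamma$. So $X'\in\mathcal W_{\gamma+\kappa}$ and $X'_{\gamma+\kappa}=KX_\gamma+X_\gamma K^T$. It follows that $\mathcal L_0$ is invariant under $X\mapsto KX+XK^T$, and hence under $X\mapsto e^{tK}Xe^{tK^T}$. With $H_t:=e^{tK}He^{tK^T}$, we obtain

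$$H_t-\Pi_1\in\mathcal L_0,\qquad\Pi_0H_t\Pi_0=\Pi_0H\Pi_0\preceq I.$$

Fix $t$, and choose $X(\mu)\in\mathcal L$ with $D^{-1}X(\mu)D^{-1}\to\frac12(H_t-\Pi_1)$. Then

$$D^{-1}(X(\mu)+\mu I)D^{-1}\to\tfrac12(H_t+\Pi_1)\succ0,\qquad X(\mu)\to\tfrac12\Pi_0H\Pi_0\prec I.$$

Thus $X(\mu)\in\mathcal K_\mu$ for small $\mu$, and (3.1) gives $H_t\preceq2nH$. This holds for every real $t$, so $e^{tK}$ is bounded. That is impossible for a nonzero nilpotent $K$. $\square$

### 3.2 Characterizing a pinned vector by a nonsingular system

We do not know the flag, the weights, or the dimensions of the spaces $\mathcal L\cap\mathcal W_\gamma$. We therefore encode them by idempotent unknowns, whose ranks need not be specified.

**Theorem 3.3** *From an LMI that pins $x^*$ we can compute in polynomial time a rational map $F:\mathbb R^r\to\mathbb R^r$ of degree at most two with the following property. It has a zero $\xi^\circ$ with nonsingular Jacobian whose leading coordinates are $x^*$. Moreover, there are vectors $\tilde u(\eta,\mu)$, for $\eta,\mu\in(0,1)$, such that:*

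1. *$\limsup_{\mu\to0}\|\tilde u(\eta,\mu)-\xi^\circ\|=O(\eta)$ as $\eta\to0$;*
2. *$\tilde u(\eta,\mu)$ can be pinned, given LMIs that pin $\eta$ and $\mu$;*
3. *the graph of $\tilde u$ is defined by a formula with a bounded number of quantifier blocks, and with polynomially bounded number of variables, degrees and bit sizes.*

**Proof.** Let $G(x,z)\succeq0$ pin $x^*$, and put

$$\mathcal L:=\{\operatorname{Diag}(\sigma,\ \sigma G_0+G_1(x,z)):\sigma,x,z\text{ arbitrary}\}\subseteq\mathbb S^n.$$

As in Lemma 2.6, every positive semidefinite element has $x=\sigma x^*$. In particular, the zero matrix forces $x=0$. So we can compute a rational linear map $\chi$ on $\mathbb R^{n\times n}$ that returns $x$ on $\mathcal L$. Let $U=\operatorname{Diag}(1,0,\dots,0)$ in the original coordinates, so that $\sigma=\langle U,X\rangle$. Let $\Pi_{\mathcal L}$ be the orthogonal projector of $\mathbb R^{n\times n}$ onto $\mathcal L$; it is rational and computable in polynomial time. We let $A\otimes B$ act by $X\mapsto AXB^T$.

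*The equations.* Let $a=(k,l)$ range over $\{1,\dots,n\}^2$. The unknowns are $x$, matrices $E_1,\dots,E_n\in\mathbb S^n$, scalars $\beta_{aij}$, and symmetric operators $Q_a$ on $\mathbb R^{n\times n}$. With $\Phi_a:=\sum_{i,j}\beta_{aij}E_i\otimes E_j$, we impose

$$E_i^2=E_i,\quad E_iE_j=0\ \ (i\ne j),\quad\sum_iE_i=I,\quad\beta_{aij}^2=\beta_{aij},\tag{3.5a}$$

$$Q_a^2=Q_a,\quad\Pi_{\mathcal L}Q_a=Q_a,\quad\Phi_aQ_a=Q_a,\tag{3.5b}$$

$$\langle U,Q_{(1,1)}U\rangle\,x=\chi(Q_{(1,1)}U).\tag{3.5c}$$

*The solution.* Apply Lemma 3.1 to $\mathcal L$. Let $P_i$ project onto the basis vectors of weight at most $w_i$, let $P_0=0$, and put $E_i=P_i-P_{i-1}$. Thus $E_i$ is either zero or the projector onto the vectors of weight $w_i$. Let $\beta_{aij}$ be $1$ if $w_i+w_j\le w_k+w_l$, and $0$ otherwise. Then $\Phi_a$ is the orthogonal projector onto $\mathcal W_{w_k+w_l}$. Let $Q_a$ be the orthogonal projector onto $\mathcal L\cap\mathcal W_{w_k+w_l}$.

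The cone $\mathcal L\cap\mathbb S^n_+$ has an element with $\sigma=1$. By (3.3), it follows that $w_1=0$, that $Q_{(1,1)}$ projects onto the span of this cone, and that $\langle U,Q_{(1,1)}U\rangle>0$. Hence $x=x^*$ solves (3.5c).

*The Jacobian is injective.* Let dots denote a solution of the linearized equations. Clearly $\dot\beta=0$. Put $\Omega:=\sum_j\dot E_jE_j$. The linearization of (3.5a) gives

$$\Omega+\Omega^T=\sum_j\dot E_j=0,\qquad\Omega E_i=\dot E_iE_i,\qquad E_i\Omega=\dot E_iE_i-\dot E_i.$$

So $\dot E_i=\Omega E_i-E_i\Omega$. Consequently $\dot\Phi_a=\widehat\Omega\Phi_a-\Phi_a\widehat\Omega$, where $\widehat\Omega X:=\Omega X+X\Omega^T$.

Let $X$ be in the range of $Q_a$. The linearization of (3.5b) gives $\dot Q_aX\in\mathcal L$ and

$$(I-\Phi_a)\dot Q_aX=\dot\Phi_aX=(I-\Phi_a)\widehat\Omega X.$$

This is condition (3.4). By Lemma 3.2, $\Omega$ commutes with every $E_i$, so $\dot E_i=0$ and $\dot\Phi_a=0$.

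Now the range of $\dot Q_a$ lies in $\mathcal L$ and in the range of $\Phi_a$. Hence $Q_a\dot Q_a=\dot Q_a=\dot Q_aQ_a$. The linearization of $Q_a^2=Q_a$ then gives $\dot Q_a=0$. Finally, (3.5c) gives $\dot x=0$.

*A square quadratic system.* The equations (3.5) have degree at most four. Introduce a new unknown, with its defining equation, for each product of two unknowns. We get a quadratic system $F^0(\xi)=0$ of polynomial size, whose Jacobian $J^0$ is still injective at our solution. Put

$$F(\xi,\rho):=\big(F^0(\xi)-\rho,\ J^0(\xi)^T\rho\big).$$

This map is square and quadratic. Our solution, with $\rho=0$, is a zero $\xi^\circ$ of $F$. A vector in the kernel of the Jacobian has $\dot\rho=J^0\dot\xi$ and $(J^0)^TJ^0\dot\xi=0$, and so vanishes.

*The approximation.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M=M(\mu)$. Define

$$\tilde P_i:=M(M+\eta^2\lambda_iI)^{-1},\qquad\tilde\beta_{aij}:=\frac{\lambda_i\lambda_j}{\lambda_i\lambda_j+\eta^2\lambda_k\lambda_l},$$

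$$\tilde\Phi_a:=(M\otimes M)(M\otimes M+\eta^2\lambda_k\lambda_lI)^{-1},\qquad\tilde Q_a:=\eta\big(\eta I+2I-\Pi_{\mathcal L}-\tilde\Phi_a\big)^{-1}.$$

Put $\tilde P_0=0$. Let $\tilde u$ consist of $x^*$, the $\tilde P_i-\tilde P_{i-1}$, the $\tilde\beta_{aij}$, the $\tilde Q_a$, all products of two of these coordinates, and $\rho=0$. Item 2 follows from Remark 2.7, and item 3 from the definitions.

It remains to prove item 1. By (3.2), $c^{-1}D^2\preceq M\preceq cD^2$ for some $c$ and all small $\mu$. In particular, $\lambda_i$ is within a factor $c$ of $\mu^{w_i}$. For $\theta>0$, the map $M\mapsto M(M+\theta I)^{-1}$ is monotone in the semidefinite order. So $\tilde P_i$ lies between two diagonal matrices, each within $O(\eta^2)+o(1)$ of $P_i$ as $\mu\to0$. The same error estimate holds for $\tilde\beta_{aij}$ and, by the same argument, for $\tilde\Phi_a$.

The operator $2I-\Pi_{\mathcal L}-\Phi_a$ is positive semidefinite, and its kernel is the range of $Q_a$. Hence $\eta(\eta I+2I-\Pi_{\mathcal L}-\Phi_a)^{-1}=Q_a+O(\eta)$. Replacing $\Phi_a$ by $\tilde\Phi_a\preceq I$ changes this operator by at most $\|\tilde\Phi_a-\Phi_a\|_2/\eta$. This proves item 1. $\square$

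## 4 Main results

### 4.1 A strictly feasible enclosure

Write the components of the map in Theorem 3.3 as

$$F_i(\xi)=\xi^TV_i\xi+g_i^T\xi+f_i,\qquad V_i\in\mathbb S^r,$$

and let $J$ be its Jacobian. Let $\Lambda$ be one plus the sum of the absolute values of all entries of all the $V_i$. Then $\|\sum_i\zeta_iV_i\|_2\le\Lambda\|\zeta\|$.

**Proposition 4.1** *From an LMI that pins $x^*$ we can compute in polynomial time an integer $k\ge1$, in unary, and a strictly feasible rational LMI $B(u,z)\succeq0$ with the following property. Put $\delta=2^{-2^k}$. Then $F$ has a zero $\xi^*$, with leading coordinates $x^*$, such that*

$$\sigma_{\min}(J(\xi^*))\ge20\Lambda\delta,\qquad\|u-\xi^*\|\le2\delta\ \text{ whenever }B(u,z)\succ0.\tag{4.1}$$

**Proof.** We fix five constants in turn by Lemma 2.4.

The map $F$ has finitely many nonsingular zeros. So we can fix $\delta$ such that each of them satisfies the first inequality in (4.1).

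Let $\Psi(\eta,\mu)$ state that $\tilde u(\eta,\mu)$ is within $\delta$ of a nonsingular zero of $F$ with leading coordinates $x^*$. By Theorem 3.3, the statement "$\Psi(\eta,\mu)$ holds for all sufficiently small $\mu$" is true for all sufficiently small $\eta$. Fix such an $\eta$, and then fix $\mu$ such that $\Psi(\eta,\mu)$ holds. Let $\xi^*$ be the zero that it provides. Compute an LMI $G'(u,z')\succeq0$ that pins $\tilde u=\tilde u(\eta,\mu)$.

Fix $\tau$ such that $G'$ has a feasible point of maximum norm less than $1/\tau$. By compactness, for all small $\epsilon>0$,

$$G'(u,z')+\epsilon I\succeq0,\quad\|(u,z')\|_\infty\le1/\tau\quad\Longrightarrow\quad\|u-\tilde u\|\le\delta.$$

Fix such an $\epsilon$.

The LMI $B$ has further variables $e$ and $\rho$, and contains the constraints $G'(u,z')+eI\succeq0$ and $\|(u,z')\|_\infty\le\rho$. It also contains two chains (2.1), each with its last variable bounded above by $1$. One chain has $(c,q)=(e,2)$, and the other has $(c,q)=(\rho,\frac12)$. We choose their lengths so that they are strictly solvable exactly when $0<e<\epsilon$ and $0<\rho<1/\tau$. Then $B$ is strictly feasible, and (4.1) holds. $\square$

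### 4.2 From the enclosure to the exact zero

Put $p=(u,z)$ and $h=(p,\ \xi-2u)$. In the variables $p,\xi,T,t,W,s_1,\dots,s_k$, consider the constraints

$$\begin{bmatrix}B(p)&I\\ I&T\end{bmatrix}\succeq0,\qquad\begin{bmatrix}I&h\\ h^T&t\end{bmatrix}\succeq0,\qquad\begin{bmatrix}1&\xi^T\\ \xi&W\end{bmatrix}\succeq0,\tag{4.2a}$$

$$\langle V_i,W\rangle+g_i^T\xi+f_i=0,\quad i=1,\dots,r,\tag{4.2b}$$

$$\text{the chain (2.1), with }q=2\text{ and }c:=1+\operatorname{tr}T+t+\operatorname{tr}W.\tag{4.2c}$$

For rational $\ell\in\mathbb R^r$, let

$$\nu(\ell):=\min\{s_k+\ell^T\xi:\text{(4.2) holds}\}.\tag{4.3}$$

We bring this to the form (P), with a constant term in the objective. To do so, we change the sign of the objective and parametrize the solutions of (4.2b) bijectively.

**Proposition 4.2** *For $\|\ell\|\le1$, the program (4.3) is blockwise regular. The indices of the upper left corners of its blocks, as displayed, form a pivot set. Its optimal solution does not depend on $\ell$ and has $\xi=\xi^*$. In particular,*

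$$\nu(\ell)-\nu(0)=\ell^T\xi^*.$$

**Proof.** On the nonempty open set $\{p:B(p)\succ0\}$, the function

$$\varphi(p):=\operatorname{tr}B(p)^{-1}+\|p\|^2+\|\xi^*-2u\|^2$$

tends to $+\infty$ at the boundary and at infinity. Let $p^*=(u^*,z^*)$ be its minimizer. We define a candidate solution by

$$p=p^*,\quad\xi=\xi^*,\quad T=B(p^*)^{-1},\quad t=\|h\|^2,\quad W=\xi^*\xi^{*T},\quad s_i=2^{2^i}c.$$

It is feasible, because $F(\xi^*)=0$. At the candidate, each block has the form $\begin{bmatrix}N&R\\ R^T&R^TN^{-1}R\end{bmatrix}$ with $N\succ0$. The positive semidefinite matrices complementary to such a block are exactly

$$Y=\begin{bmatrix}-N^{-1}R\\ I\end{bmatrix}\Theta\begin{bmatrix}-N^{-1}R\\ I\end{bmatrix}^T,\qquad\Theta\succeq0.\tag{4.4}$$

Complementarity is strict when $\Theta\succ0$. We show that stationarity of the Lagrangian determines each $\Theta$, and that each is positive definite.

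Let $\theta_1,\dots,\theta_k$ be the scalars $\Theta$ of the chain. Stationarity in $s_1,\dots,s_k$ reads $\theta_k=1$ and $\theta_i=2\cdot2^{2^i}\theta_{i+1}$ for $i<k$. So they are unique and positive. With these multipliers, $s_k$ minus the chain terms of the Lagrangian is a multiple of $c$. Evaluating at the candidate shows that it equals $c/\delta$.

We multiply the Lagrangian by $\delta$. It remains to treat the objective $c+\delta\ell^T\xi$ under (4.2a) and (4.2b). Let $\zeta$ be the multiplier of (4.2b). Stationarity in $T$, $t$ and $W$ gives, for the three blocks of (4.2a),

$$\Theta_1=I,\qquad\Theta_2=1,\qquad\Theta_3=I+\sum_i\zeta_iV_i.$$

Stationarity in $p$ is then the equation $\nabla\varphi(p^*)=0$, which holds. Stationarity in $\xi$ reads

$$0=2(\xi^*-2u^*)+\delta\ell+\sum_i\zeta_ig_i+2\Theta_3\xi^*=4(\xi^*-u^*)+\delta\ell+J(\xi^*)^T\zeta.$$

By (4.1), this equation has a unique solution, and

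$$\|\zeta\|\le\frac{8\delta+\delta}{20\Lambda\delta}<\frac1{2\Lambda}.$$

Therefore $\Theta_3\succeq\frac12I$.

We have found a dual feasible solution that is strictly complementary to the candidate. So both are optimal, with equal values. Any block diagonal dual optimal solution is complementary to the candidate, and hence is the one just computed.

Conversely, the blocks of any primal optimal solution annihilate the left factors in (4.4). The second block of (4.2a) then determines $h$ and $t$, and so $p$ and $\xi$. The other two blocks determine $T$ and $W$, and so $c$. The chain determines $s_1,\dots,s_k$. Thus the primal solution is unique as well. $\square$

### 4.3 Case 1: one objective

**Theorem 4.3** *From an LMI that pins $x^*$ we can compute in polynomial time a rational fully regular SDP with optimal value $x_1^*$. We can also compute a rational affine map that sends its optimal solution to $x^*$.*

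**Proof.** In the form (P), the programs (4.3) with $\ell=0$ and $\ell=e_1$ have values $-\nu(0)$ and $-\nu(e_1)$. By Proposition 4.2, Lemma 2.2 applies to them. It gives a fully regular program with value $\nu(e_1)-\nu(0)=x_1^*$. The vector $\xi^*$ is a known rational affine function of the solution of the first program. $\square$

We now prove the first main result.

**Theorem 4.4** *There is a polynomial-time algorithm that maps every rational SDP (P) to a rational fully regular SDP $(\widehat{\rm P})$, such that*

$$v_{\widehat{\rm P}}=v_{\rm P}\quad\text{whenever }v_{\rm P}\text{ is finite.}$$

*The algorithm also outputs a rational affine map whose value at the optimal solution of $(\widehat{\rm P})$ lists:*

1. *three numbers in $\{0,1\}$ that tell whether (P) is feasible and, if so, whether $v_{\rm P}$ is finite and whether it is attained;*
2. *an optimal solution of (P), if one exists;*
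3. *the orthogonal projector onto the range of a feasible slack of maximum rank, if (P) is feasible.*

**Proof.** For any rational LMI $G(x)\succeq0$, put

$$\sigma^*:=\max\{\sigma:0\le\sigma\le1,\ \sigma G_0+G_1(x)\succeq0\}.$$

Then $\sigma^*=1$ if the LMI is feasible, and $\sigma^*=0$ otherwise. The *record* of the LMI consists of $\sigma^*$ and the least-norm solution of $\sigma^*G_0+G_1(x)\succeq0$. By two applications of Lemma 2.6, the record can be pinned.

We take the records of three LMIs. The first is the constraint of (P). The second is the LMI in $(t,z)$ obtained by applying Theorem 2.3 twice, as in Lemma 2.6. When (P) is feasible, this LMI is feasible if, and only if, $v_{\rm P}$ is finite, and it then forces $t=v_{\rm P}$. The third combines the first two with the equation $b^Ty=t$. These records contain items 1 and 2.

For item 3, we maximize $\operatorname{tr}Y$ subject to

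$$0\preceq Y\preceq I,\qquad Y\preceq\sigma C-\mathcal A^*y,\qquad\sigma\ge0.$$

The optimal $Y$ is unique. It is the projector onto the range of a positive semidefinite matrix $\sigma C-\mathcal A^*y$, $\sigma\ge0$, of maximum rank. For feasible (P) this is the required projector. It can be pinned by Lemma 2.6.

Let $x^*$ list all these numbers, starting with the coordinate $t$ of the second record. Now apply Theorem 4.3. $\square$

Together with Proposition 2.1, this proves (1.1). If the equations of (D) are consistent, we may also write (D) in the form (P). In this way a finite $v_{\rm D}$ can be pinned too. So, by Theorem 4.3, a finite duality gap is itself the value of a fully regular rational program that is computable in polynomial time.

**Remark 4.5** Two features of the construction are to be expected.

First, it uses the bit size of the data. No map that is continuous in the data can replace it. Indeed, the value of a fully regular program is locally continuous, whereas $v_{\rm P}$ can jump [7, Example 2.9].

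Second, the solutions $\hat y,\widehat X$ of $(\widehat{\rm P})$ may be very large. Suppose that some algorithm as in Theorem 4.4 guaranteed $\|\hat y\|,\operatorname{tr}\widehat X\le\rho$ whenever $v_{\rm P}\in\{0,1\}$, with $\log\rho$ a fixed polynomial in the input size. Then

$$v_{\rm P}=\max_{\|y\|\le\rho}\ \hat b^Ty+\rho\min\{0,\lambda_{\min}(\widehat C-\widehat{\mathcal A}^*y)\}.$$

The ellipsoid method [10] approximates this concave maximum in polynomial time. Applied to the program that defines $\sigma^*$, it would decide exact SDP feasibility in polynomial time. No such algorithm is known.

### 4.4 Case 2: all objectives

**Theorem 4.6** *Let $G(x,z)\succeq0$ be a feasible rational LMI, and let $\mathcal F$ be the projection of its feasible region on $x$. (The vector $z$ may be empty.)*

1. *We can compute in polynomial time a rational LMI $\widehat G(x,\hat z)\succeq0$ with projection $\mathcal F$, such that strong duality holds for $\sup\{b^Tx:\widehat G(x,\hat z)\succeq0\}$ for every real $b$ for which this value is finite.*
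2. *If $\mathcal F$ has nonempty interior, we can compute in polynomial time a strictly feasible rational LMI with projection $\mathcal F$.*

**Proof.** Let $\alpha$ be a pinned number. Let $(\widehat{\mathcal A},\hat b,\widehat C)$ be the program of value $\alpha$ from Theorem 4.3, with dual solution $\widehat X$. Consider the rational system

$$\Gamma_\alpha(\sigma,t):\qquad\sigma\ge0,\qquad\sigma\widehat C-\widehat{\mathcal A}^*w\succeq0,\qquad t\le\hat b^Tw.$$

We have $\langle\widehat X,\sigma\widehat C-\widehat{\mathcal A}^*w\rangle=\alpha\sigma-\hat b^Tw$. With primal attainment and the Slater condition, this gives three facts.

- The system is solvable in $w$ if, and only if, $\sigma\ge0$ and $t\le\alpha\sigma$.
- It is strictly solvable if $\sigma>0$ and $t<\alpha\sigma$.
- If its constraints are violated by at most $\epsilon$, then $t\le\alpha\sigma+(1+\operatorname{tr}\widehat X)\epsilon$.

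Put $y=(x,z)$. For each coordinate $y_j$, introduce a variable $y_j^-$. Let $(\sigma_j)$ list the constant $1$, the $y_j^-$, and the $y_j+y_j^-$. Every affine function of $y$ is a linear form in the $\sigma_j$. For every $y$, the $y_j^-$ can be chosen so that all $\sigma_j>0$.

Let $P$ be the orthogonal projector onto the kernel of a feasible $G(y)$ of maximum rank. It can be pinned, as in the proof of Theorem 4.4. The affine hull of the feasible region is $\{y:PG(y)=0\}$.

*Item 1.* Each entry of $PG(y)$, and of $-PG(y)$, is a form $\sum_j\alpha_j\sigma_j$ with pinned coefficients. For each such form, add to $G(y)\succeq0$ the constraints $\Gamma_{\alpha_j}(\sigma_j,t_j)$ and $\sum_jt_j\ge0$, with new variables. The resulting LMI $\widehat G$ has projection $\mathcal F$. By the third fact, there is a constant $\kappa$ such that

$$\widehat G\succeq S\quad\Longrightarrow\quad G(y)\succeq-\|S\|I,\quad\|PG(y)\|\le\kappa\|S\|.$$

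Let $v=\sup_{x\in\mathcal F}b^Tx$ be finite. Strong duality holds over the minimal face [5]. That is, there is a symmetric $X$ with $(I-P)X(I-P)\succeq0$ and $v-b^Tx=\langle X,G(y)\rangle$ for all $y$. Hence $\widehat G\succeq S$ implies $b^Tx\le v+\kappa'\|S\|$, for a constant $\kappa'$.

So the convex set $\{(S,t):\widehat G(x,\hat z)\succeq S,\ t\le b^Tx\text{ for some }x,\hat z\}$ does not meet the open convex set $\{(S,t):t>v+\kappa'\|S\|\}$. Separating them gives a matrix $Y$ with $t\le v-\langle Y,S\rangle$ on the first set. It follows that $Y\succeq0$, and that $b^Tx+\langle Y,\widehat G(x,\hat z)\rangle\le v$ identically. Thus $Y$ is dual feasible with value at most $v$, which is strong duality.

*Item 2.* Since $\mathcal F$ has interior, the affine hull $\{y:PG(y)=0\}$ projects onto the whole $x$-space. Let $\psi(x,z)$ be the point nearest to $(x,z)$ among the points of the hull with the same $x$. The map $\psi$ is affine. Its values at $0$ and at the unit vectors can be pinned, by Lemma 2.6. Hence the LMI

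$$G'(y):=G(\psi(y))+P\succeq0$$

has pinned coefficients. Its projection is $\mathcal F$, and it is strictly feasible.

Let $(R_l)$ be the basis of the symmetric matrices formed by the matrices $(e_i+e_j)(e_i+e_j)^T$, $i\le j$. Write $G'(y)=\sum_{j,l}\alpha_{jl}\sigma_jR_l$ with pinned $\alpha_{jl}$. We replace $G'(y)\succeq0$ by

$$\sum_{j,l}t_{jl}R_l\succeq0,\qquad\Gamma_{\alpha_{jl}}(\sigma_j,t_{jl})\ \text{ for all }j,l.$$

Since $R_l\succeq0$, the projection is unchanged. For a strictly feasible point, take $G'(y)\succ0$, all $\sigma_j>0$, and each $t_{jl}$ slightly below $\alpha_{jl}\sigma_j$. $\square$

**Remark 4.7** The hypothesis in item 2 is necessary, because the strictly feasible points form an open set. That open set projects onto the interior of $\mathcal F$. Consequently every rational interior point of $\mathcal F$ has a rational preimage in the new description, even when the original LMI has no rational solution.

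## 5 Conclusion

We have shown that a rational SDP with a finite optimal value can be turned, in polynomial time, into a rational SDP with exactly the same value and with unique, strictly complementary solutions. The new program has no duality gap, satisfies both Slater conditions, and has a locally analytic value function. Likewise, the strong duality that facial reduction provides for all objectives can be obtained over $\mathbb Q$, without computing the minimal face.

The reason is that the minimal face extends to a weighted flag that is rigid to first order, whatever the degree of singularity. An approximation of this flag can therefore be made exact inside a convex program. What remains of the degeneracy is quantitative, and lies in the size of the constants.

## Appendix A Proof of Proposition 2.1

Suppose that (P) fails the Slater condition. By the theorem of the alternative there is $0\ne Y\succeq0$ with $\mathcal A(Y)=0$ and $\langle C,Y\rangle=0$. Then $X^*+Y$ is a second dual solution. If (D) fails the Slater condition, there is $v$ with $0\ne\mathcal A^*v\succeq0$ and $b^Tv=0$. Then $y^*-v$ is a second primal solution. Both cases are impossible.

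Consider the equations $\mathcal A(X)=b$ and $XZ+ZX=0$ in the unknowns $(y,X)$. Choose an orthonormal basis in which $X^*=\operatorname{Diag}(X_1,0)$ and $Z^*=\operatorname{Diag}(0,Z_2)$, with $X_1,Z_2$ diagonal and positive definite. A solution of the linearized equations satisfies $\langle\dot X,\dot Z\rangle=0$ and

$$(X^*_{ii}+X^*_{jj})\dot Z_{ij}+(Z^*_{ii}+Z^*_{jj})\dot X_{ij}=0.$$

So the first diagonal block of $\dot Z$ and the second diagonal block of $\dot X$ vanish. In the off-diagonal blocks, $\dot Z_{ij}$ is a negative multiple of $\dot X_{ij}$, and orthogonality forces both to vanish. Then $y^*+t\dot y$ and $X^*+t\dot X$ are optimal for small $t$. By uniqueness, $\dot y=0$ and $\dot X=0$.

The implicit function theorem now gives a solution $(y,X)$ that is analytic in the data. In an eigenbasis of $X$, the equation $XZ+ZX=0$ shows that $Z$ vanishes on the eigenvectors whose eigenvalues are near those of $X_1$. On their orthogonal complement $Z$ is positive definite, by continuity, and the same equation forces $X$ to vanish there. Hence $X,Z\succeq0$ and $XZ=0$, so the solution is optimal. $\square$

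## Appendix B Proof of Lemma 2.2

Let $\mathcal I$ be a pivot set. The range of $X^*$ equals $\ker Z^*$, which projects bijectively onto the coordinates in the complement $\mathcal I^c$. Hence $X^*[\mathcal I^c,\mathcal I^c]\succ0$ and $|\mathcal I^c|=\operatorname{rank}X^*$.

For the second program, parametrize the block diagonal solutions of $\mathcal A(X)=b$ bijectively, and maximize the negative of the dual objective. This program has value $-v_2$, and the roles of $X^*$ and $Z^*$ are exchanged. So it is blockwise regular, with the complementary pivot set.

Take its direct sum with the first program. Replace the total constant term $c_0$ of the objective by a new variable $t$, with the block $c_0-t\ge0$. This block has slack $0$ and multiplier $1$. We now have a blockwise regular program of the form (P), with value $v_1-v_2$ and a known pivot set $\mathcal I$.

Finally, for each pair $i,j\in\mathcal I^c$ in different blocks, add a free variable of cost zero to the entries $(i,j)$ and $(j,i)$ of the slack. In the dual this adds the constraint $X_{ij}=0$. The old solutions remain feasible and strictly complementary. Any new optimal solutions have the old ones as their block diagonal parts.

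Let $\Delta$ be the off-diagonal block of an optimal slack between diagonal blocks $Z_1$ and $Z_2$, whose pivot indices are $\mathcal I_1$ and $\mathcal I_2$. Positive semidefiniteness gives

$$\Delta=Z_1[:,\mathcal I_1]\,\Delta'\,Z_2[\mathcal I_2,:]$$

for some $\Delta'$. Since $\Delta[\mathcal I_1,\mathcal I_2]=0$, we get $\Delta'=0$. The same argument, with $\mathcal I^c$ in place of $\mathcal I$, shows that an optimal $X$ is block diagonal. Hence both solutions are unique. $\square$
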